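# How to certify the free energy of a spin glass: a sharp threshold for variational upper bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *certified* upper bounds on partition functions: bounds that are valid on every input, as the value of a convex relaxation is, and accurate on typical inputs. For the Sherrington–Kirkpatrick model we locate the temperature at which such bounds become intractable.

There is an explicit constant $\beta_*\approx0.7825$ with the following property. At every inverse temperature $\beta\le\beta_*$, the log-partition function can be certified to within $\epsilon n$, deterministically, in time $\exp(n^{1-c(\epsilon)})$. At every $\beta>\beta_*$ this is impossible, assuming the spiked Wishart hypothesis of Bandeira, Kunisky and Wein. The threshold lies *strictly inside* the high-temperature phase $\beta<1$, throughout which sampling is easy. On locally tree-like Ramanujan graphs of large degree we certify the same bound in polynomial time.

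The main ingredient is a deterministic entropy inequality. We prove it by continuing the conditioning step of correlation rounding until almost every spin has been revealed.

## 1 Introduction

An Ising model on $n$ spins is specified by a symmetric matrix $W$ and an inverse temperature $\beta$. Its partition function is
$$Z_\beta(W)=\sum_{x\in\{\pm1\}^n}\exp\Big(\tfrac\beta2\,x^\top Wx\Big).$$
Most algorithms for estimating it either run a Markov chain or solve a variational problem. Convex relaxations of the variational problem have an advantage unrelated to speed: their output is an upper bound on $\log Z$ on *every* input. A Markov chain that has overlooked a heavy region of the cube gives no sign of having done so.

Risteski (2016) showed that such certificates can be accurate without correlation decay. He combined convex hierarchies with a chain-rule bound on the entropy, and analyzed them on dense and low threshold rank models by correlation rounding. Jain, Koehler and Risteski (2019) extended this, in subexponential time, to the mean-field regime $\|W\|_F^2=o(n)$.

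Spin glasses are the first models past that regime. In the Sherrington–Kirkpatrick (SK) model, $W$ is drawn from the Gaussian orthogonal ensemble (GOE), with variance $1/n$ off the diagonal and $2/n$ on it. For $\beta\le1$,
$$\tfrac1n\log Z_\beta(W)\to\log2+\beta^2/4$$
(Aizenman, Lebowitz and Ruelle, 1987). The mean-field entropy misses the term $\beta^2/4$, and the guarantees above need linearly many levels of the hierarchy.

For *typical* $W$, much is now known throughout $\beta<1$. There are counting algorithms (Bencs, Liu and Regts, 2025), samplers (Du, Huang, Mohanty and Rajaraman, 2026) and a spectral gap (OpenAI, 2026). None of these says whether the matrix at hand is typical.

Certificates are known at the two ends of the temperature range.

- At high temperature, checkable criteria for rapid mixing give randomized certificates for $\beta<1/4$ (Eldan, Koehler and Zeitouni, 2022) and $\beta<0.295$ (Anari, Koehler and Vuong, 2024). Koehler, Lee and Risteski (2022) and Montanari and Ren (2026) also work under spectral conditions. We know of no checkable criterion that goes appreciably past $\beta=1/2$, where $\|\beta W\|$ reaches $1$.
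- At zero temperature, Bandeira, Kunisky and Wein (2020) gave evidence that nothing beats the top eigenvalue, and Ghosh et al. (2020) proved this for sum-of-squares. Hsieh, Mohanty and Xu (2022) certify non-sharp bounds on numbers of solutions.

This paper makes two contributions.

First, we determine where certification stops being possible in subexponential time. The answer is a new constant, which is neither the spectral threshold nor the thermodynamic one. The positive half of this statement is unconditional. The negative half rests on the same hypothesis as the zero-temperature result.

Second, we prove an entropy inequality that captures the missing term $\beta^2/4$ for every matrix with two checkable properties. It also applies to sparse graphs, where the properties can be checked in polynomial time.

## 2 Overview of results

A *certification algorithm* outputs a number $U(W)\ge\log Z_\beta(W)$ for every symmetric $W$. It *certifies the value $t$* if $U(W)\le tn$ with probability $1-o(1)$ for a GOE input. Running times count arithmetic operations.

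Let $h(q)$ be the entropy of a $\pm1$ variable with mean $\sqrt q$, and define
$$C_\beta(q)=\beta q+h(q)+\frac{\beta^2}{4}(1-q)^2,\qquad \mathsf C(\beta)=\max_{q\in[0,1]}C_\beta(q).$$
This is the free energy of Thouless, Anderson and Palmer (1977), or TAP, at a magnetization in $\{\pm\sqrt q\}^n$ that is an eigenvector of $W$ with eigenvalue $2$. Note that $C_\beta(0)=\log2+\beta^2/4$.

For $\beta\le1$, the difference $C_\beta(q)-C_\beta(0)$ increases with $\beta$. So there is a number $\beta_*$ such that, on $[0,1]$, we have $\mathsf C(\beta)=\log2+\beta^2/4$ exactly when $\beta\le\beta_*$. Numerically $\beta_*\approx0.7825$. The proofs use only $\beta_*<0.785$, which follows from $C_{0.785}(1/2)-C_{0.785}(0)>0.0003$.

**Theorem 1.** *For every $\beta\le0.785$ and $\epsilon>0$, there are $c>0$ and a deterministic algorithm that certifies the value $\mathsf C(\beta)+\epsilon$ in time $\exp(O(n^{1-c}))$. In particular, for $\beta\le\beta_*$ it certifies the true free energy to within $\epsilon$.*

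The converse uses the following hypothesis. Bandeira, Kunisky and Wein (2020) support it by a lower bound against polynomials of degree $o(n/\log n)$. Kunisky (2024) applied the same detection problem to worst-case Ising models.

**Wishart hypothesis.** *Let $\eta,c\in(0,1)$, and let $s$ be uniform in $\{\pm1\}^n$. No randomized algorithm running in time $\exp(O(n^{1-c}))$ distinguishes, with error probability $o(1)$, between $\lceil(1-\eta)n\rceil$ samples from $N(0,I)$ and as many samples from $N(0,I-(1-\eta^3)ss^\top/n)$.*

**Theorem 2.** *Assume the Wishart hypothesis, and consider certification algorithms running in time $\exp(O(n^{1-c}))$ for some $c>0$. For $\beta\le1$, none certifies a value below $\mathsf C(\beta)$. For every $\beta>\beta_*$, there is $\epsilon>0$ such that none comes within $\epsilon n$ of $\log Z_\beta(W)$ with probability $1-o(1)$.*

On sparse graphs, eigenvalues and counts of short cycles are already a certificate.

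**Theorem 3.** *For every $\beta\le0.785$ and $\epsilon>0$, there is $\eta>0$ for which the following holds. Fix $\Delta$, and take a sequence of $\Delta$-regular graphs with $o(n)$ cycles of each fixed length and all nontrivial adjacency eigenvalues in $[-\eta\Delta,\eta\Delta]$. Let $W$ have entries $\pm\Delta^{-1/2}$ on the edges and $0$ elsewhere, with $\lambda_{\max}(W)\le2+\eta$. Then $\log Z_\beta(W)\le(\mathsf C(\beta)+\epsilon)n$ for large $n$.*

This covers the antiferromagnet on all non-bipartite Ramanujan graphs of large degree and growing girth. By Friedman (2008) it also covers random regular graphs of large degree. For those, the bound is tight up to $2\epsilon$ when $\beta\le\beta_*$ (Coja-Oghlan et al., 2022).

Theorems 1 and 3 come from one deterministic statement. For $v\in[0,1]^n$ write
$$\bar v=\frac1n\sum_jv_j,\qquad\Gamma(v)=\sqrt{\bar v}\cdot\frac1n\sum_j\sqrt{v_j}.$$

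**Definition.** A symmetric matrix $W$ is *$\delta$-free* if $\lambda_{\max}(W)\le2+\delta$ and every positive semidefinite $\Sigma$ with diagonal $v\in[0,1]^n$ satisfies
$$\frac1{2n}\operatorname{Tr}(W\Sigma)\le\Gamma(v)+\delta\Big(1+\frac{\|\Sigma\|_F}{\sqrt n}\Big).$$

**Theorem 4.** *For every $\beta\le0.785$ and $\epsilon>0$, there is $\delta>0$ such that, for large $n$, every $\delta$-free matrix has $\log Z_\beta(W)\le(\mathsf C(\beta)+\epsilon)n$.*

The constant $\mathsf C(\beta)$ in Theorem 4 is optimal, unconditionally (Section 5).

### 2.1 Outline of the techniques

Risteski's analysis conditions on a small set of spins and treats the remaining ones as independent. We keep conditioning, one small random block at a time. The conditional mean $m$ of the spins is then a martingale, and the average energy is a sum over its increments.

The first conditioning can move $m$ along a top eigenvector. This produces the term $\beta q$ in $C_\beta(q)$. By the correlation rounding lemma, every later increment has a covariance of small Frobenius norm, so its energy is bounded by $\Gamma$. The quantity $\Gamma$ is the energy gained per step by the optimization algorithms of Montanari (2019) and Jekel, Sandhu and Shi (2025). The latter also use freeness of $W$ from all diagonal matrices at once.

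We pay for each increment from a potential. The part of the increment that is linear in the new information has small coordinates, and the TAP functional pays for it exactly. The remainder may consist of large jumps, which occur when the revealed spins suddenly identify one of exponentially many hidden clusters. TAP upper bounds for typical $W$, such as that of Belius (2022), control this by averaging over $W$, which a certificate cannot do.

We therefore add to the TAP functional the largest profit a jump could still make. The central lemma says that postponing a jump, or spreading it unevenly over the spins, never increases that profit.

## 3 Preliminaries

Logarithms are natural and $H$ denotes Shannon entropy. For a symmetric matrix $X$, we write $X_+$ for its positive part.

### 3.1 Variational methods

We use the Gibbs variational principle
$$\log Z_\beta(W)=\max_\mu\Big\{\tfrac\beta2\,\mathbb E_\mu\,x^\top Wx+H(\mu)\Big\},\tag{3.1}$$
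where $\mu$ ranges over distributions on $\{\pm1\}^n$. The one-spin entropy satisfies $h'=-k/2$, where
$$k(q)=\frac{\operatorname{artanh}\sqrt q}{\sqrt q}=\sum_{j\ge0}\frac{q^j}{2j+1}=\int_0^1\frac{dt}{1-qt^2}.$$
In particular $h$ is concave. At $q=1$ we read $1/k=0$ and $k\cdot0=0$.

Moving the mean of a spin costs entropy at rate at least $k(q)/2$ per unit of variance. This is the refined Pinsker inequality of Ordentlich and Weinberger (2005). We also need that light-tailed small moves cost more.

**Lemma 5.** *Let $m\in[-1,1]$ and $q=m^2$. Let $z$ have mean $0$ and variance $w$, with $|m+z|\le1$. Put $\mathcal L=h(q)-\mathbb E\,h((m+z)^2)$.*

*(a) $\mathcal L\ge h(q)-h(q+w)\ge w/2$.*

*(b) Suppose $\mathbb E\,z\ell=\mathbb E\,\ell^2=u$ and $\|\ell\|_4\le A\|\ell\|_2$. For $0<\alpha\le1/2$ and $D=\min(1,1-q+2\alpha)$,*
$$\mathcal L\ge\frac u{2D}+\frac{k(q)}2(w-u)-\frac{A\,w^{5/4}}{2\alpha^{3/2}}.$$

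*Proof.* Part (a) follows from Jensen's inequality and $k\ge1$.

For (b), we may assume $q<1$. Let $\psi(z)=h(q)-h((m+z)^2)-mk(q)z$, so that $\mathbb E\psi=\mathcal L$. Concavity of $h$ gives $\psi(z)\ge k(q)z^2/2$. Also $\psi(0)=\psi'(0)=0$ and $\psi''=1/(1-(m+z)^2)$, so $\psi(z)\ge z^2/(2D)$ for $|z|\le\alpha$. With $w_0=\mathbb E\,z^2\mathbf 1_{|z|\le\alpha}$, this gives
$$\mathcal L\ge\tfrac12k(q)\,w+\tfrac12\big(1/D-k(q)\big)_+w_0 .$$
By the inequalities of Hölder and Chebyshev,
$$u=\mathbb E\,z\ell\le\frac{w_0+u}2+\|z\|_2\|\ell\|_4\Pr[|z|>\alpha]^{1/4}\le\frac{w_0+u}2+\frac{A\,w^{5/4}}{\sqrt\alpha}.$$
Substitute the resulting lower bound on $w_0$, and use $1/D\le1/(2\alpha)$. ∎

The next lemma will show that uneven magnetizations do not help a jump. Let
$$\kappa(q)=\frac{k(q)-1}q,\qquad\gamma_*(q)=1-\frac{\kappa(q)^2}{\kappa'(q)}.$$

**Lemma 6.** *The function $\gamma_*$ is nondecreasing. If $Q\in[0,1)$, $\gamma\le\gamma_*(Q)$ and $y=k(Q)-\gamma$, then for all $q\in[0,1]$,*
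$$\frac1{k(q)-\gamma}\le\frac1y+\frac{k'(Q)}{y^2}(Q-q).$$

*Proof.* Let
$$K(q)=\frac{k(q)-k(Q)}{q-Q}=\int_0^1\frac{t^2\,dt}{(1-Qt^2)(1-qt^2)}.$$
Up to a constant factor, $1/K$ is a harmonic mean of positive affine functions, so it is concave. For $Q=0$ this says that $1/\kappa$ is concave, which is the first claim.

For the second claim, by continuity we may take $Q>0$ and $q\notin\{Q,1\}$. Since $k(q)-\gamma=y+(q-Q)K(q)>0$, the inequality rearranges to
$$y\cdot\frac{1/K(Q)-1/K(q)}{q-Q}\ge1.$$
By concavity the fraction is smallest at $q=0$, where it equals $\kappa'/(\kappa k')$ evaluated at $Q$. Finally, $k'=\kappa+Q\kappa'$, so $\kappa k'/\kappa'=\kappa^2/\kappa'+Q\kappa\le1-\gamma+Q\kappa=y$. ∎

We use the following values, each accurate to $10^{-4}$. They follow from $2qk'=(1-q)^{-1}-k$ and $1-\gamma_*=(k-1)^2/(qk'-k+1)$.

| $q$ | $k(q)$ | $k'(q)$ | $\gamma_*(q)$ |
|---|---|---|---|
| 0 | 1 | 1/3 | 4/9 |
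| 0.4 | 1.1787 | 0.6099 | 0.5102 |
| 0.5 | 1.2465 | 0.7535 | 0.5339 |
| 0.58 | 1.3130 | 0.9206 | 0.5566 |

### 3.2 Conditioning

The following is the basic lemma of correlation rounding (Barak, Raghavendra and Steurer, 2011; Raghavendra and Tan, 2012).

**Lemma 7.** *Reveal the spins of $x\sim\mu$ in a uniformly random order, and let $\Sigma^{(r)}$ be the conditional covariance after $r$ of them. Then $\sum_{r<n}\mathbb E\|\Sigma^{(r)}\|_F^2\le n^2$.*

*Proof.* Since $x_i$ takes two values, revealing it lowers the expected trace of a covariance $\Sigma$ by $\sum_j\Sigma_{ij}^2/\Sigma_{ii}\ge\sum_j\Sigma_{ij}^2$. For a random unrevealed $i$, this is at least $\|\Sigma\|_F^2/n$ on average. The trace starts at $n$ or less. ∎

## 4 Entropy respecting conditioning

Fix $\beta\le0.785$. Until Section 4.1, constants in $O(\cdot)$ are absolute.

**Definition.** For $\rho,Q\in[0,1]$, put $b=\beta\sqrt\rho$ and
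$$F(\rho,Q)=\rho\Big(\max_{R\in[Q,1]}C_b(R)-bQ-h(Q)\Big).\tag{4.1}$$
For $S\subseteq[n]$ and $m\in[-1,1]^n$, let $Q_S(m)$ be the average of $m_j^2$ over $S$. The *augmented TAP potential* is
$$P_S(m)=\frac1n\sum_{j\in S}h(m_j^2)+F\big(|S|/n,\,Q_S(m)\big).$$

Here $S$ is the set of unrevealed spins and $b$ is its effective inverse temperature. Choosing $R=Q$ in (4.1) gives the usual TAP correction $\beta^2\rho^2(1-Q)^2/4$.

In the next lemma, (i) describes the slopes of $F$. Part (ii) will pay for jumps, and part (iii) for the linear response.

**Lemma 8.** *The function $F$ is nonnegative and $O(1)$-Lipschitz. For every $(\rho,Q)$, with $b=\beta\sqrt\rho$ and $d=1-Q$, there are numbers $a$, $\Psi$, $\gamma<1$, $\lambda\in[0,1]$ and $\theta\in[0,\frac12]$, with $a+\gamma\le1$, such that:*

*(i) for all $\tau\in[0,1-\rho]$ and $s\in[0,Q]$,*
$$F(\rho+\tau,Q-s)\ge F(\rho,Q)+\Psi\tau+\tfrac12\rho as-O(\tau^2+s^2);$$

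*(ii) $b^2/(k(q)-\gamma)\le a+\gamma+\lambda(Q-q)$ for all $q\in[0,1]$;*

*(iii) the number $g=b^2d/(1-\theta)$ satisfies $g\le a+\theta$ and $gd\le2\Psi$.*

*Proof.* Let $f(q)=-2C_b'(q)=k(q)+b^2(1-q)-2b$. This function is convex in $q$ and decreasing in $b$. We record two facts.

- We have $f>0$ on $[0.58,1)$. Indeed, $f(0.58)>0.001$ for $b=0.785$, and $k'(0.58)>b^2$.
- If $b\le0.74$, then $f>0$ everywhere. Indeed, $f(q)\ge0.0676-0.2143q+0.2q^2$, which has no real root.

Now
$$F=\frac{\beta^2\rho^2d^2}4+\frac\rho2\max_{R\ge Q}\int_Q^R(-f).$$
The second term is nonnegative. It vanishes unless $b>0.74$, which forces $\rho>0.88$, and it involves only $f$ on $[0,0.58]$. This proves the first assertion.

For $q\le0.58$ we also have
$$b-b^2(1-q)\le\gamma_*(q).\tag{4.2}$$
To see this, note that the left side is at most $1/(4(1-q))$. That is below $\gamma_*(0)$ on $[0,0.4]$ and below $\gamma_*(0.4)$ on $[0.4,0.5]$. On $[0.5,0.58]$ the left side is at most
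$$\gamma_1:=0.785-0.42\cdot0.785^2<0.527<\gamma_*(0.5).$$

In both cases below we will have $a\ge2b-k(Q)$. When $Q\le0.58$ we take $\gamma=b-a$, so that $k(Q)-\gamma\ge b$. Lemma 6 then gives (ii), with $\lambda\le k'(Q)<1$, *provided* $\gamma\le\gamma_*(Q)$.

**Case 1: the maximum in (4.1) is attained at $R=Q$.** Then $f(Q)\ge0$. Take $a=b^2d$, $\Psi=b^2d^2/2$ and $\theta=0$.

Part (iii) is immediate. Part (i) holds because $F\ge\beta^2\rho^2(1-Q)^2/4$ everywhere, with equality at our point. For $Q\le0.58$, part (ii) follows from (4.2).

For $Q>0.58$, take $\gamma=\gamma_1$, so that $a+\gamma\le0.785$. Apply Lemma 6 at the point $0.58$. There $y=k(0.58)-\gamma_1$ satisfies $y\ge0.785$ and $y^2<k'(0.58)$. With $\lambda=b^2k'(0.58)/y^2\le1$, we get
$$\frac{b^2}{k(q)-\gamma_1}\le b^2\Big(\frac1{0.785}-(Q-0.58)\Big)+\lambda(Q-q)\le a+\gamma_1+\lambda(Q-q).$$

**Case 2: otherwise.** Let $R>Q$ be a maximizer. Then $R<0.58$, $f(R)=0$ and $f'(R)\ge0$. Hence $b>0.74$ and $k'(R)\ge b^2>1/2$. Since $k'(q)\le\frac13+\frac q{2(1-q)}$, it follows that $R>1/4$.

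Freezing $R$ in (4.1) gives a lower bound on $F$ that is exact at our point. It has bounded second derivatives on the range needed in (i). So (i) holds with
$$a=2b-k(Q)=b^2d-f(Q),\qquad\Psi=\frac F\rho+\frac b2(R-Q)+\frac{b^2}4(1-R)^2.$$
Write $w=R-Q$. Since $F/\rho\ge b^2d^2/4$,
$$2\Psi-b^2d^2\ge bw\Big(1-\frac b2(2-Q-R)\Big)\ge bw\,(0.215+0.3925R).\tag{4.3}$$

If $f(Q)\le0$, then $\gamma\le b-b^2d$, so (4.2) gives (ii). Part (iii) holds with $\theta=0$.

Suppose instead that $f(Q)>0$. By convexity, $f$ is decreasing on $[0,Q]$. Hence $k'(Q)<b^2$, and so $Q<0.5$. Now $\gamma=k(Q)-b$ is below $0.439$ if $Q\le0.4$, and below $0.507$ if $Q\le0.5$. In both ranges $\gamma\le\gamma_*(Q)$, which gives (ii).

For (iii), take $\theta=\sqrt{f(Q)}\le\sqrt{f(0)}=1-b$. The inequality $g\le a+\theta$ reduces to $b^2d\le(1-\theta)^2$, which holds. Also $gd-b^2d^2\le bd^2\theta$. By (4.3), it remains to prove
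$$d^4f(Q)\le w^2(0.215+0.3925R)^2.\tag{4.4}$$

We have $\int_Q^Rf\le0$ and $f(R)=0$. The trapezoid rule with integral remainder therefore gives
$$f(Q)\le w^2\int_0^1t(1-t)\,k''(Q+tw)\,dt.$$
Next, $k''(q)=\int_0^12u^4(1-qu^2)^{-3}du$. Moreover $1-(Q+tw)u^2\ge d\,(1-tRu^2)$, as one checks at $u^2=0$ and $u^2=1$. Thus $d^3k''(Q+tw)\le k''(tR)$, and
$$\frac{d^4f(Q)}{w^2}\le\sum_{j\ge2}\frac{(j-1)R^{j-2}}{(j+1)(2j+1)}\le\frac1{14(1-R)}.$$
Finally, $14(1-R)(0.215+0.3925R)^2$ is log-concave in $R$, and exceeds $1.02$ at both $R=0.25$ and $R=0.58$. This proves (4.4). ∎

We now show that the potential pays for the energy and entropy of one block.

**Lemma 9.** *Let $W$ be $\delta$-free and $0<\alpha\le1/4$. Let $B,S\subseteq[n]$ be disjoint, with $|B|=\tau n$ and $|S|=\rho n$, where $0<\tau\le\alpha^{48}$ and $\rho\ge\alpha$. Let $x\in\{\pm1\}^n$ be a random vector that is constant outside $B\cup S$, with mean $m$ and covariance $\Sigma$. Put $m'=\mathbb E[x\mid x_B]$ and $z=m'-m$. Then*
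$$\frac\beta{2n}\mathbb E\,z^\top Wz+\frac1nH(x_B)+\mathbb E\,P_S(m')\le P_{B\cup S}(m)+O(\mathcal E),$$
*where*
$$\mathcal E=\alpha\Big(\tau+\frac{\mathbb E|z|^2}n\Big)+|Q_B(m)-Q_S(m)|+\mathbb E\big|Q_S(m')-\mathbb EQ_S(m')\big|+\delta\Big(1+\frac{\|\Sigma\|_F}{\sqrt n}\Big).$$

*Proof.* Write $b=\beta\sqrt\rho$, $q_j=m_j^2$, $w_j=\mathbb Ez_j^2\le1-q_j$, and $\mathcal L_j=h(q_j)-\mathbb E\,h((m'_j)^2)$. Let $\langle\cdot\rangle$ denote the average over $S$. Put $Q=\langle q\rangle$ and $Q'=Q+\langle w\rangle=\mathbb EQ_S(m')$.

Order $B$ arbitrarily, and let $m_i^-$ be the mean of $x_i$ given the earlier spins of $B$. By the chain rule and Lemma 5(a),
$$\mathcal T:=\sum_{i\in B}h(q_i)-H(x_B)\ge\frac12\sum_{i\in B}\mathbb E(m_i^--m_i)^2.\tag{4.5}$$
Since $F$ is Lipschitz, it suffices to prove
$$\frac\beta{2n}\mathbb E\,z^\top Wz\le\frac{\mathcal T}n+\rho\langle\mathcal L\rangle+F(\rho+\tau,Q)-F(\rho,Q')+O(\mathcal E).\tag{4.6}$$
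Every covariance to which we apply $\delta$-freeness is dominated by $\Sigma$. So the resulting error terms are $O(\mathcal E)$.

**Large moves: $\bar w\ge\sqrt\tau$.** Here $\tau\le\alpha\bar w\le\mathcal E$. We have $\bar w\le\rho\langle w\rangle+\tau$ and $\rho\langle\sqrt w\rangle\le\sqrt{\rho\langle w\rangle}$. It follows that
$$\beta\,\Gamma(w)\le\rho b\sqrt{\langle w\rangle}\,\langle\sqrt w\rangle+2\tau.$$

For $s\in(0,1)$, let $q_j(s)=q_j+sw_j$. Take $a$ and $\gamma$ from Lemma 8 at the point $(\rho,Q+s\langle w\rangle)$. By AM–GM and (ii),
$$2b\sqrt{\langle w\rangle}\,\langle\sqrt w\rangle\le\big\langle(k(q(s))-\gamma)\,w\big\rangle+\Big\langle\frac{b^2}{k(q(s))-\gamma}\Big\rangle\langle w\rangle\le\big\langle k(q(s))\,w\big\rangle+a\langle w\rangle.$$
By (i), $\rho a/2\le-\partial_QF$ wherever this derivative exists. Multiply by $\rho/2$ and integrate over $s$:
$$\rho b\sqrt{\langle w\rangle}\,\langle\sqrt w\rangle\le\rho\big\langle h(q)-h(q+w)\big\rangle+F(\rho,Q)-F(\rho,Q').$$
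Lemma 5(a), $\delta$-freeness and the Lipschitz bound on $F$ now give (4.6).

**Small moves: $\bar w<\sqrt\tau$.** Here $Q'-Q\le\bar w/\alpha\le\alpha$ and $(Q'-Q)^2\le\alpha\bar w$. Take $a,\Psi,\gamma,\theta,g$ from Lemma 8 at the point $(\rho,Q')$.

We first split off the linear response. Let $\xi_i=x_i-m_i^-$ for $i\in B$. Let $\mathcal H\subseteq L^2$ be the span of those $\xi_i$ with $\mathbb E\xi_i^2\ge\alpha$.

The $\xi_i$ are martingale differences of conditional range $2$. So an element $\ell=\sum c_i\xi_i$ of $\mathcal H$ has $\mathbb E\ell^2\ge\alpha\sum c_i^2$. By Azuma's inequality it also has $\mathbb E\ell^4\le16(\sum c_i^2)^2$. Thus $\|\ell\|_4\le2\alpha^{-1/2}\|\ell\|_2$ on $\mathcal H$.

Write $z_j=\ell_j+r_j$, where $\ell_j$ is the orthogonal projection of $z_j$ onto $\mathcal H$. Put $u_j=\mathbb E\ell_j^2$ and $v_j=\mathbb Er_j^2$. The vectors $\ell$ and $r$ are uncorrelated, so
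$$\frac\beta n\mathbb E\,z^\top Wz\le2\beta\,\Gamma(u)+2\beta\,\Gamma(v)+O(\mathcal E).\tag{4.7}$$

For $i\in B$, the decomposition $z_i=\xi_i+(m_i^--m_i)$ is orthogonal. Whether or not $\xi_i\in\mathcal H$, we get $v_i\le\alpha+\mathbb E(m_i^--m_i)^2$. By (4.5),
$$\sum_{i\in B}v_i\le\alpha\tau n+2\mathcal T.\tag{4.8}$$

Let $X=\{j\in S:w_j>\tau^{1/4}\}$, so that $|X\cup B|\le2\tau^{1/4}n$. Put $D_j=\min(1,1-q_j+2\alpha)$. Since $\tau^{1/16}\le\alpha^3$, Lemma 5 gives
$$2\mathcal L_j\ge\frac{u_j}{D_j}+k(q_j)v_j-2\alpha w_j\quad(j\in S\setminus X),\qquad2\mathcal L_j\ge w_j\quad(j\in X).\tag{4.9}$$

Now let $0\le y\le w$ coordinatewise, and let $\Lambda_j>0$. Apply Cauchy–Schwarz on $X\cup B$ and AM–GM on $S\setminus X$:
$$2\beta\,\Gamma(y)\le\frac1n\sum_{S\setminus X}\Lambda_jy_j+b^2\langle1/\Lambda\rangle\,\bar y+O(\alpha\bar w).$$

For $y=u$, take $\Lambda_j=1/D_j-\theta$. Then $b^2\langle1/\Lambda\rangle\le b^2\langle D\rangle/(1-\theta)\le g+6\alpha$. Also $\frac1n\sum_Bu_i\le\tau(1-Q_B(m))$. So (iii) gives
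$$2\beta\,\Gamma(u)\le\frac1n\sum_{S\setminus X}\Big(\frac1{D_j}+a\Big)u_j+\frac1n\sum_X(1+a)u_j+2\Psi\tau+O(\mathcal E).$$

For $y=v$, take $\Lambda_j=k(q_j)-\gamma$. Then (ii) gives $b^2\langle1/\Lambda\rangle\le a+\gamma+\alpha$. Using $a+\gamma\le1$ and (4.8),
$$2\beta\,\Gamma(v)\le\frac1n\sum_{S\setminus X}\big(k(q_j)+a\big)v_j+\frac1n\sum_X(1+a)v_j+\frac{2\mathcal T}n+O(\mathcal E).$$

Insert both bounds into (4.7), and use (4.9):
$$\frac\beta{2n}\mathbb E\,z^\top Wz\le\frac{\mathcal T}n+\rho\langle\mathcal L\rangle+\Psi\tau+\tfrac12\rho a(Q'-Q)+O(\mathcal E).$$
Part (i) turns this into (4.6). ∎

It remains to sum over blocks.

**Theorem 10** (Restatement of Theorem 4). *Let $0<\alpha\le1/4$, $N=\lceil\alpha^{-48}\rceil$ and $\delta=N^{-4}$. For large $n$, every $\delta$-free $W$ and every distribution $\mu$ on $\{\pm1\}^n$ satisfy*
$$\tfrac\beta2\,\mathbb E_\mu\,x^\top Wx+H(\mu)\le\big(\mathsf C(\beta)+O(\alpha)\big)\,n.$$

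*Proof.* Let $L=\lfloor n/N\rfloor$ and $T=\lfloor(1-\alpha)N\rfloor-1$. Independently of $x\sim\mu$, choose a uniform ordering of the spins and a uniform offset $r\in\{0,\dots,L-1\}$.

For $0\le t\le T$, let $\mathcal F_t$ be generated by these choices and the first $r+tL$ spins. Let $S_t$ be the set of remaining spins, and let $B_t=S_t\setminus S_{t+1}$. For large $n$ we have $\alpha n\le|S_T|\le2\alpha n$.

Let $m_t$ and $\Sigma_t$ be the mean and covariance of $x$ given $\mathcal F_t$. By Lemma 7 and the random offset,
$$\sum_t\mathbb E\|\Sigma_t\|_F^2\le n^2/L\le2Nn.\tag{4.10}$$

Lemma 9 needs $Q_{S_{t+1}}(m_{t+1})$ to be nearly known in advance, so we reveal it first. Let $\mathcal F_t^+$ be generated by $\mathcal F_t$ and the integer $\lfloor N^2Q_{S_{t+1}}(m_{t+1})\rfloor$. This integer takes at most $K=N^2+1$ values, and $\mathcal F_t\subseteq\mathcal F_t^+\subseteq\mathcal F_{t+1}$. Let $m_t^+$ and $\Sigma_t^+$ be the mean and covariance given $\mathcal F_t^+$.

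This extra step costs almost nothing. Given $\mathcal F_t$, the covariance of $m_t^+$ has rank at most $K$ and is dominated by $\Sigma_t$. Hence
$$\mathbb E|m_t^+-m_t|^2\le\sqrt K\,\mathbb E\|\Sigma_t\|_F=o(n).$$
By uniform continuity, $\mathbb E|P_{S_t}(m_t^+)-P_{S_t}(m_t)|=o(1)$. Moreover, each possible value of $\Sigma_t^+$, multiplied by its conditional probability, is dominated by $\Sigma_t$. So $\mathbb E\|\Sigma_t^+\|_F\le K\,\mathbb E\|\Sigma_t\|_F$.

For each $t<T$, apply Lemma 9 to the law of $x$ given $\mathcal F_t^+$, with $B=B_t$, $S=S_{t+1}$ and $z_t=m_{t+1}-m_t^+$. We sum the four terms of $\mathcal E$ over $t$, in expectation.

- The first sums to at most $2\alpha$, because martingale increments are orthogonal.
- The second sums to $o(1)$, because $B_t$ is a uniform $L$-subset of $S_t$ given the positions and values revealed so far.
- The third sums to at most $N\cdot N^{-2}\le\alpha$.
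- The fourth sums to $O(\delta KN)=O(\alpha)$, by (4.10).

The potentials telescope, and they are nonnegative. Therefore
$$\sum_{t<T}\Big(\frac\beta{2n}\mathbb E\,z_t^\top Wz_t+\frac1nH(x_{B_t}\mid\mathcal F_t^+)\Big)\le\mathbb E\,P_{S_0}(m_0)+O(\alpha).$$
Orthogonality of increments, the bound $\lambda_{\max}(W)\le2+\delta$, and the chain rule give
$$\mathbb E\,x^\top Wx\le2\,\mathbb E|m_0|^2+\sum_{t<T}\mathbb E\,z_t^\top Wz_t+O(\alpha n),$$
$$H(\mu)\le\sum_{t<T}H(x_{B_t}\mid\mathcal F_t^+)+N\log K+O(\alpha n).$$
Put $Q=Q_{S_0}(m_0)$. Combining the last three displays and using the concavity of $h$,
$$\frac1n\Big(\frac\beta2\mathbb E\,x^\top Wx+H(\mu)\Big)\le\mathbb E\big[\beta Q+h(Q)+F(1,Q)\big]+O(\alpha).$$
By (4.1), the bracket equals $\max_{R\ge Q}C_\beta(R)\le\mathsf C(\beta)$. ∎

Theorem 4 follows by (3.1). To apply it, we use a dual criterion for freeness. For $p\in(0,\infty)^n$, let $D_p$ be the diagonal matrix with entries $1/p_j+\bar p$.

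**Lemma 11.** *Let $\delta\le1$. Suppose $\lambda_{\max}(W)\le2+\delta$, and $\|(W-D_p)_+\|_F\le\delta\sqrt n$ for all $p\in[\delta/6,6/\delta]^n$. Then $W$ is $\delta$-free.*

*Proof.* Given $\Sigma$ with diagonal $v$, take $p_j=\sqrt{(v_j+\delta^2/9)/(\bar v+\delta^2/9)}$, which lies in the stated range. Then
$$\operatorname{Tr}(W\Sigma)\le\sum_j\frac{v_j}{p_j}+n\bar p\,\bar v+\delta\sqrt n\,\|\Sigma\|_F.$$
Each of the first two terms is at most $(\sqrt{\bar v}+\delta/3)\sum_j(\sqrt{v_j}+\delta/3)\le n(\Gamma(v)+\delta)$. ∎

### 4.1 Dense spin glasses

The criterion ranges over a high-dimensional box of vectors $p$. We replace it by polynomial inequalities of bounded degree, and verify those by brute force on $n^{1-c}$ variables at a time. This is the kind of reasoning available to the Sherali–Adams hierarchy at a sublinear level.

**Theorem 12** (Restatement of Theorem 1, given Theorem 4). *For every $\delta\in(0,1)$ there are $c>0$ and a deterministic test running in time $\exp(O(n^{1-c}))$ with the following properties. For large $n$ it accepts only $\delta$-free matrices, and it accepts a GOE matrix with probability $1-o(1)$.*

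The certification algorithm outputs $(\mathsf C(\beta)+\epsilon)n$ if $n$ is large and the test accepts. Otherwise it outputs $+\infty$.

*Proof.* Fix a polynomial $\varphi$, of degree $K$ say, such that $t_+^2\le\varphi(t)\le t_+^2+\delta^2/2$ for $|t|\le3+12/\delta$. Split $[n]$ into $\lceil n^{1/(4K)}\rceil$ nearly equal parts.

For a tuple $A=(A_1,\dots,A_j)$ of subsets of $[n]$, with $1\le j\le K$, let
$$T_A(W)=\operatorname{Tr}(\Pi_{A_1}W\cdots\Pi_{A_j}W),$$
where $\Pi_{A_i}$ is the coordinate projection onto $A_i$. Let $W'$ be a GOE matrix. The test accepts $W$ if $\|W\|\le2+\delta$ and
$$|T_A(W)-\mathbb E\,T_A(W')|\le n^{2/3}$$
whenever each $A_i$ lies within a single part. There are $\exp(O(n^{1-1/(4K)}))$ such tuples. Each expectation is computed by Wick's formula in time $n^{O(K)}$. Constants below may depend on $\delta$.

*A GOE matrix is accepted.* On the convex set $\{\|W\|\le3\}$, the function $T_A$ is $O(\sqrt n)$-Lipschitz in the Frobenius norm. The complement of this set has probability $e^{-\Omega(n)}$. So a Lipschitz extension of $T_A$ has mean $\mathbb ET_A+o(1)$.

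The entries of $W$ have variance $O(1/n)$. By Gaussian concentration, the extension deviates from its mean by $n^{2/3}/2$ with probability $e^{-\Omega(n^{4/3})}$. We conclude by a union bound over at most $K2^{Kn}$ tuples, together with $\|W\|\to2$.

*An accepted matrix is $\delta$-free.* Summing over parts gives $|T_A(W)-\mathbb ET_A(W')|=O(n^{11/12})$ for arbitrary sets $A_i$. By multilinearity, the same holds with bounded diagonal matrices in place of the projections. Hence, uniformly over $p\in[\delta/6,6/\delta]^n$,
$$\|(W-D_p)_+\|_F^2\le\operatorname{Tr}\varphi(W-D_p)\le\mathbb E\operatorname{Tr}\varphi(W'-D_p)+o(n).\tag{4.11}$$

Let $g$ be a standard Gaussian vector. On the unit sphere, the increments of $z\mapsto z^\top W'z$ have variance at most that of the increments of $z\mapsto2g^\top z/\sqrt n$. The Sudakov–Fernique inequality gives
$$\mathbb E\,\lambda_{\max}\big(W'-\operatorname{diag}(1/p)\big)\le\mathbb E\sup_{z\in\mathbb R^n}\Big\{\frac{2g^\top z}{\sqrt n}-\sum_j\frac{z_j^2}{p_j}\Big\}=\bar p.$$
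By Gaussian concentration, $\Pr[\lambda_{\max}(W'-D_p)>t]\le e^{-nt^2/4}$. So the right side of (4.11) is at most $(\delta^2/2+o(1))n$, and Lemma 11 applies. ∎

### 4.2 Sparse spin glasses

On a tree, a local version of the criterion holds for all $p$ at once, so no enumeration is needed.

**Theorem 13** (Restatement of Theorem 3, given Theorem 4). *Let $\delta\in(0,1)$ and $\eta=\delta^2/12$. The matrices in Theorem 3 are $\delta$-free for large $n$.*

*Proof.* Fix $p\in[\delta/6,6/\delta]^n$. Let $D'$ be diagonal with entries $1/p_i+\frac1\Delta\sum_{j\sim i}p_j$.

Consider any induced subtree, and root it. For a parent $i$ and a child $j$,
$$2W_{ij}z_iz_j\le z_j^2/p_j+p_jz_i^2/\Delta.$$
Summing over edges shows that the principal submatrix of $W-D'$ on the subtree is negative semidefinite.

Fix a polynomial $\varphi$ of degree $K$ with $t_+^2\le\varphi(t)\le t_+^2+\delta^2/8$ for $|t|\le\sqrt\Delta+12/\delta$. The entry $\varphi(W-D')_{ii}$ depends only on the principal submatrix on the ball of radius $K$ around $i$. It is therefore at most $\delta^2/8$ when that ball induces a tree, which is the case for all but $o(n)$ vertices. The remaining entries are bounded. Thus $\|(W-D')_+\|_F\le\delta\sqrt n/2$ for large $n$, uniformly in $p$.

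The bound on the adjacency eigenvalues gives $\|D'-D_p\|_F\le\eta|p|\le\delta\sqrt n/2$. The map $X\mapsto\|X_+\|_F$ is $1$-Lipschitz, because it is the distance to the negative semidefinite cone. So Lemma 11 applies. ∎

The proof uses only eigenvalue bounds and the number of radius-$K$ balls that are not trees. Both can be checked in polynomial time.

## 5 Hardness above the threshold

Let $s\in\{\pm1\}^n$, $u=s/\sqrt n$ and $\Pi=I-uu^\top$. For a GOE matrix $W'$, define
$$W^\circ=2uu^\top+\Pi W'\Pi.$$
This is a spin glass with a Boolean vector at the top of its spectrum.

**Lemma 14.** *For $\beta\le1$, with probability $1-o(1)$ we have $\log Z_\beta(W^\circ)\ge(\mathsf C(\beta)-o(1))n$.*

*Proof.* Choose $m$ so that $n(1+m)/2$ is an integer and $q=m^2$ tends to a maximizer of $C_\beta$. Let $\mathcal S=\{x:x^\top s=mn\}$. For $x\in\mathcal S$, the vector $\xi=\Pi x$ has $|\xi|^2=(1-q)n$. Hence $Z_\beta(W^\circ)\ge e^{\beta qn}Y$, where
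$$Y=\sum_{x\in\mathcal S}e^{\beta\,\xi^\top W'\xi/2},\qquad\frac1n\log\mathbb EY=h(q)+\frac{\beta^2}4(1-q)^2-o(1).$$

For independent uniform $x,x'\in\mathcal S$,
$$\frac{\mathbb EY^2}{(\mathbb EY)^2}=\mathbb E\exp\Big(\frac{\beta^2(\xi^\top x')^2}{2n}\Big).$$
The product measure with mean $ms$ gives $\mathcal S$ probability at least $1/(n+1)$. Under that measure, $\xi^\top x'$ has mean zero. By Hoeffding's inequality, $\Pr[\xi^\top x'=r]\le(n+1)e^{-r^2/(2n)}$ for each of the at most $n+1$ possible values $r$. So the ratio above is at most $(n+1)^2$.

By the Paley–Zygmund inequality, $Y\ge\mathbb EY/2$ with inverse polynomial probability. As a function of the underlying standard Gaussians, $\log Y$ is $O(\sqrt n)$-Lipschitz. Concentration then gives $\log Y\ge\log\mathbb EY-o(n)$ with probability $1-o(1)$. ∎

With probability $1-o(1)$, we have $\|W^\circ-W'\|_F=O(1)$ and $\lambda_{\max}(W^\circ)=2+o(1)$. By Theorem 12, $W^\circ$ is then $\delta$-free for any fixed $\delta$. So the constant in Theorem 4 cannot be lowered.

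For Theorem 2 we use the planting of Bandeira, Kunisky and Wein (2020). What we add is that its output is close to $W^\circ$ in operator norm.

*Proof of Theorem 2.* Let $Y$ be the $n\times M$ matrix of the $M=\lceil(1-\eta)n\rceil$ samples, and let $V$ be its column span. Draw an independent GOE spectrum. Form $W$ by assigning the largest $n-M$ eigenvalues to a uniform orthonormal basis of $V^\perp$, and the others to a uniform orthonormal basis of $V$. If the samples come from $N(0,I)$, then $W$ is exactly a GOE matrix.

Suppose the samples are spiked. The following statements hold with probability $1-o(1)$.

First, $|Y^\top u|^2\le\eta^3n$. Second, $\Pi Y$ is a standard Gaussian matrix on $s^\perp$, so the smallest singular value of $Y$ is at least $\sqrt n-\sqrt M-o(\sqrt n)\ge\eta\sqrt{n/5}$. Hence the projection of $u$ onto $V$ has squared length at most $5\eta$.

By the semicircle law, $|Wu-2u|\le\omega(\eta)$, where $\omega(\eta)\to0$ as $\eta\to0$. Therefore
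$$\|W-(2uu^\top+\Pi W\Pi)\|\le2\omega(\eta).$$

Given $s$, the laws of $\Pi W\Pi$ and $\Pi W'\Pi$ are invariant under orthogonal maps of $s^\perp$. So we may couple them to have the same eigenvectors. Their eigenvalues on $s^\perp$ interlace GOE spectra, so in increasing order they agree up to $o(1)$. Thus $\|W-W^\circ\|\le2\omega(\eta)+o(1)$, and
$$\log Z_\beta(W)\ge\log Z_\beta(W^\circ)-(\beta\omega(\eta)+o(1))n.$$

Let $\beta\le1$, and suppose an algorithm certifies a value $t<\mathsf C(\beta)$. Take $\eta$ small. By Lemma 14, its output on $W$ exceeds $tn$ in the spiked case. In the unspiked case its output is at most $tn$. This contradicts the hypothesis, and proves the first claim. The second claim follows for $\beta_*<\beta\le1$, since there $\mathsf C(\beta)>\log2+\beta^2/4$.

For $\beta>1$, the single term $x=s$ gives $\log Z_\beta(W^\circ)\ge\beta n$. By the same argument, no value below $\beta$ can be certified. But a GOE matrix has $\log Z_\beta\le\beta\log Z_1\le0.95\,\beta n$ with probability $1-o(1)$. ∎

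## 6 Discussion on interpreting the results

The SK model has three regimes.

- **$\beta\le\beta_*$.** Even a Boolean top eigenvector cannot outweigh the paramagnetic state. Theorem 4 says that no other structure hidden in a $\delta$-free matrix can do so either. The true free energy can be certified.
- **$\beta_*<\beta<1$.** Markov chains succeed on typical inputs. Under the Wishart hypothesis, every relaxation solvable in time $\exp(n^{1-c})$ overshoots by $\Omega(n)$, whatever entropy approximation it uses. So the two approaches to partition functions are separated on a natural model. Just above $\beta_*$, the best certifiable value is exactly $\mathsf C(\beta)$, whose maximizer has jumped from $q=0$ to $q\approx0.56$.
- **$\beta>1$.** The gap already follows from the zero-temperature obstruction.

The results have two main limitations. The lower bound is conditional, as any lower bound against general algorithms currently must be. The upper bound takes polynomial time only for sparse models, and for those we have not proved a matching hardness result.

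## 7 Conclusion

We located the threshold for certifying the SK free energy in subexponential time. The certificate comes from an entropy inequality obtained by iterating the conditioning step of correlation rounding.

Two questions remain. The first is whether the dense certificate can be made to run in polynomial time, or whether polynomial time has a smaller threshold. The second is the optimal certifiable value at every temperature. Lemma 8(ii) fails for our potential slightly beyond $\beta=0.8$. Going further seems to need a correction term that depends on more than the mean squared magnetization.
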